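# Sharp approximation rates for multi-dividing ontology learning in the linear combination setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-dividing ontology learning fits a score function to samples from $k$ ordered branches by maximizing a sum of pairwise AUC values. Gao and Chen proved that, over linear combinations of basis functions, the empirical optimum converges to the population optimum under a balance condition and a summability condition. We determine the worst-case error of this approximation up to universal constants. The result holds for every basis that is linearly independent together with the constant function, and for all branch numbers, sample sizes, dimensions, sparsity levels and confidence levels. If the score may use at least two coordinates, no estimator of the optimal value has a better worst-case rate. With one coordinate this can fail. For nested samples and nested hypothesis spaces, we also give a necessary and sufficient condition for almost sure convergence uniformly over all distributions.

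**Keywords:** Ontology, Multi-dividing setting, Linear combination, Minimax rate, Uniform Glivenko–Cantelli property

## Introduction

An ontology records the concepts of a domain as the vertices of a graph, which is often a tree. Multi-dividing algorithms order the branches below the root and learn a real score that respects this order. Statistically, this is $k$-partite ranking under the criterion of area under the ROC curve (AUC).

Gao and Chen [1] studied scores built from $d$ basis functions in each of $p$ coordinates. They assumed that $k$ is fixed, that the ratios $n_a/n_b$ of the branch sample sizes have positive limits, and that $\sum_{n_a} n_a^{2dp}e^{-n_a\varepsilon^2/8}<\infty$ for every $\varepsilon>0$. Their theorem states that the optimal empirical AUC then approaches the optimal population AUC almost surely. They asked what happens for unbalanced trees, and which assumption gives the uniform Glivenko–Cantelli property. Other bounds for multi-dividing algorithms appear in [2, 3].

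Upper bounds for the AUC are well developed. Agarwal et al. [4] used rank-shatter coefficients. Clémençon et al. [5] obtained the order $\sqrt{V/n}$ for ranking rules of VC dimension $V$. Clémençon et al. [6] treated several samples, with a bound governed by the smallest one. Two-sample rank processes and increasing dimension were studied in [7] and [8]. Yang et al. [9] gave bounds for multiclass AUC with surrogate losses that involve the reciprocal class sizes. For fixed $k$, these methods already yield an upper bound of order $\sqrt{dp/\min_a n_a}$, and we do not claim that bound as new.

Lower bounds are more delicate, because estimating an optimal value can be easier than finding an optimizer. Valiant and Valiant [10] and Jiao et al. [11] saved a logarithmic factor on finite domains. Kong and Valiant [12] saved a polynomial factor for linear models under distributional assumptions. For distribution-free testing of halfspaces, Blais et al. [13] proved a lower bound that loses a logarithm. Chen et al. [14] recently removed this loss and obtained the sample complexity $\Theta((p+\log(1/\delta))/\varepsilon)$. Theirs is the closest lower bound we know. It essentially covers our problem for two branches, ordinary linear scores and $o(p)$ observations in total. It concerns separable data and does not give the dependence $\varepsilon^{-2}$ that arises here.

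We find the dependence of the worst-case error on the whole vector $(n_1,\dots,n_k)$, with constants independent of $k$. For scores with at least two active coordinates, we prove a matching lower bound against all estimators, for every independent basis. We also answer the two questions from [1] for linear combination spaces.

Several ingredients are borrowed. The rate is an $\ell_1$–$\ell_2$ interpolation functional of the kind used by Montgomery-Smith [15]. The lower bound uses Ingster's second moment method [16] and Paninski's paired signs [17]. Hiding a signal from low-order statistics is familiar from block models [18] and hidden-direction constructions [19]. The task here is to hide a signal that an additive score can still exploit through its ranks.

The next two sections describe the setting. We then state and prove the results, give examples, and list open problems.

## Ontology learning problem

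Each concept is encoded by a vector $v=(v_1,\dots,v_p)\in\mathbb R^p$. An ontology function is a map $f:\mathbb R^p\to\mathbb R$, and two concepts are considered similar when their scores are close. The learner selects $f$ from a hypothesis space using a finite sample. We ask how accurately the sample reveals the best performance available in that space.

## Multi-dividing ontology setting

Let $k\ge2$ and $[k]=\{1,\dots,k\}$. Branch $a$ has an unknown distribution $\mathcal D_a$ and supplies $n_a\ge1$ observations $v^a_1,\dots,v^a_{n_a}$. All observations are independent, and together they form the sample $S$. As in [1], put

$$
A(f)=\sum_{a<b}\mathbb P\big(f(v_1^a)>f(v_1^b)\big),\qquad
\widehat A(f,S)=\sum_{a<b}\frac1{n_an_b}\sum_{i,j}\mathbf 1\{f(v_i^a)>f(v_j^b)\}.
$$

Let $\phi_1,\dots,\phi_d:\mathbb R\to\mathbb R$ be Borel functions. We call this basis *independent* if $1,\phi_1,\dots,\phi_d$ are linearly independent. This only excludes redundant basis functions, since additive constants do not affect the criterion.

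## Main result and proof

For $1\le s\le p$, the hypothesis space and its effective dimension are

$$
\mathcal F=\Big\{v\mapsto\sum_{j\in J}\sum_{l=1}^d\beta_{jl}\phi_l(v_j):\ J\subseteq[p],\ |J|\le s,\ \beta_{jl}\in\mathbb R\Big\},
\qquad D=s\Big(d+\log\frac{ep}{s}\Big).
$$

The space of [1] is the case $s=p$, where $D=(d+1)p$. Write $A^*=\sup_{\mathcal F}A$ and $\widehat A^*=\sup_{\mathcal F}\widehat A$. For an estimator $T=T(S)$, set

$$
\operatorname{err}(T)=\binom k2^{-1}|T-A^*|,\qquad
\Delta=\binom k2^{-1}\sup_{f\in\mathcal F}|\widehat A(f,S)-A(f)|.
$$

Thus $\operatorname{err}(\widehat A^*)\le\Delta$. These suprema are taken over Euclidean parameters of jointly Borel functions, so they are measurable on the completed probability space. Define

$$
\rho(x)=\frac1k\min_{I\subseteq[k]}\Bigg\{|I|+\sqrt{x\sum_{a\notin I}\frac1{n_a}}\Bigg\},\qquad x>0 .
$$

**Theorem 1.** *There are universal constants $c,C>0$ such that the following hold for all $k,n_1,\dots,n_k,d,p,s$ and all $t\ge0$.*

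*(a) For every basis and all distributions,*
$$\mathbb P\big(\Delta>C\rho(D+t)\big)\le e^{-t}.$$

*(b) If the basis is independent and $s\ge2$, then for every estimator $T$ there are finitely supported distributions with*
$$\mathbb P\big(\operatorname{err}(T)\ge c\rho(D+t)\big)\ge ce^{-t}.$$

*(c) If the basis is independent and $s=1$, the conclusion of (b) holds for $T=\widehat A^*$.*

In particular, for an independent basis the worst-case expected error of $\widehat A^*$ has order $\rho(D)$. When $s\ge2$, this is also the minimax order.

For almost sure convergence, consider stages $\tau=1,2,\dots$ along which $k,d,p,s$ and every $n_a$ are deterministic and nondecreasing. Fix a sequence $\phi_1,\phi_2,\dots$. Each branch has a distribution $\mathcal D_a$ on $\mathbb R^{\mathbb N}$ and one infinite i.i.d. sequence of observations, independent of the other branches. A stage uses the first $k$ branches, the first $n_a$ observations of branch $a$, the first $p$ coordinates and the first $d$ basis functions.

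**Theorem 2.** *In this scheme, suppose that the basis is independent at every stage. The following are equivalent.*

*(i) As $\tau\to\infty$,*
$$\frac1k\sum_{a=1}^k\min\Big\{1,\frac{D}{kn_a}\Big\}\to0.$$

*(ii) For every $\varepsilon>0$, $\ \lim_{M\to\infty}\sup_{(\mathcal D_a)}\mathbb P(\sup_{\tau\ge M}\Delta_\tau>\varepsilon)=0$.*

*(iii) $\operatorname{err}(\widehat A^*)\to0$ in probability, uniformly over the distributions.*

*If $s\ge2$ at all large stages, they are also equivalent to:*

*(iv) Some sequence of estimators has $\operatorname{err}(T)\to0$ in probability, uniformly over the distributions.*

Statement (ii) is the strong uniform Glivenko–Cantelli property in the sense of [20]. It implies $\operatorname{err}(\widehat A^*)\to0$ almost surely. For fixed $k$ and $s=p$, condition (i) reads $dp=o(\min_an_a)$. The hypotheses of [1] require balance and force $dp\log n_a=o(n_a)$.

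The restriction $s\ge2$ cannot be dropped from Theorem 1(b) or Theorem 2(iv).

**Proposition 3.** *Let $k=2$, $p=s=1$, $\phi_l=\mathbf 1_{[l,l+1)}$ and $n_1=n_2=d\to\infty$. Then (iii) fails and (iv) holds.*

### The rate function

**Lemma 4.** *The function $\rho$ is nondecreasing. For $x,y>0$ and $\lambda\ge1$,*

$$
\rho(\lambda x)\le\sqrt\lambda\,\rho(x),\qquad \rho(x+y)\le\rho(x)+\sqrt{y/k}. \tag{1}
$$

*With $H(x)=k^{-1}\sum_a\min\{1,x/(kn_a)\}$,*

$$
H(x)\le\rho(x)\le2\sqrt{H(x)}. \tag{2}
$$

*Moreover, some $u\in[0,1]^k$ satisfies*

$$
\sum_an_au_a^2\le x,\qquad \sum_au_a\ge k\rho(x)/2. \tag{3}
$$

**Proof.** Monotonicity and (1) follow from the definition and $\sum_a1/n_a\le k$.

By Cauchy–Schwarz, every $u\in[0,1]^k$ with $\sum n_au_a^2\le x$ has $\sum u_a\le k\rho(x)$. Taking $u_a^2=\min\{1,x/(kn_a)\}$ and using $u_a\ge u_a^2$ gives $H\le\rho$. Taking $I=\{a:kn_a\le x\}$ gives $\rho\le H+\sqrt H\le2\sqrt H$.

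For (3), take all $u_a=1$ if $\sum n_a\le x$. Otherwise choose $\lambda>0$ so that $u_a=\min\{1,\lambda/n_a\}$ satisfies $\sum n_au_a^2=x$. Put $w=\sum u_a$ and $I=\{a:n_a\le\lambda\}$. Then $x\le\lambda w$, $|I|\le w$ and $\sum_{a\notin I}1/n_a\le w/\lambda$. Hence $k\rho(x)\le2w$. ∎

### Proof of Theorem 1(a)

Let $\mathcal C$ consist of the sets $\{f>y\}$ with $f\in\mathcal F$ and $y\in\mathbb R$. It is a union of $\binom ps\le(ep/s)^s$ classes of VC dimension at most $sd+1$. A class of VC dimension at most $V$, where $V\ge1$, has $L_2(Q)$ metric entropy $O(V\log(e/\varepsilon))$ at scale $\varepsilon\in(0,1]$, uniformly in the probability measure $Q$ [21, Section 2.6]. Therefore $\mathcal C$ has entropy $O(D\log(e/\varepsilon))$.

Let $\widehat{\mathcal D}_a$ be the empirical measure of branch $a$. For $K\subseteq[k]$, put

$$
W(K)=\sup_{E\in\mathcal C}\Big|\sum_{a\in K}(\widehat{\mathcal D}_a-\mathcal D_a)(E)\Big|,
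\qquad \sigma_K^2=\sum_{a\in K}\frac1{n_a}.
$$

For nonempty $K$, symmetrize and condition on the sample. The resulting Rademacher process is sub-Gaussian for the metric $\sigma_K\|\cdot\|_{L_2(Q)}$, where $Q=\sigma_K^{-2}\sum_{a\in K}\sum_i n_a^{-2}\delta_{v_i^a}$ is a probability measure. Dudley's entropy bound [21, Corollary 2.2.8] gives

$$
\mathbb EW(K)=O(\sqrt D\,\sigma_K). \tag{4}
$$

The contribution of the pair $a<b$ to $\widehat A(f,S)-A(f)$ equals

$$
\int(\widehat{\mathcal D}_a-\mathcal D_a)\{f>f(v)\}\,d\widehat{\mathcal D}_b(v)
+\int(\widehat{\mathcal D}_b-\mathcal D_b)\{f<f(v)\}\,d\mathcal D_a(v).
$$

Both sets belong to $\mathcal C$, because $\mathcal F=-\mathcal F$. Let $\mathcal J$ be the family of the $2(k-1)$ nonempty proper initial and final segments of $[k]$. Sum the first integrand over $a<b$ for fixed $b$, and the second over $b>a$ for fixed $a$. This yields

$$
\Delta\le4\overline W([k]),\qquad\text{where}\quad
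\overline W(K)=\frac1{2k(k-1)}\sum_{J\in\mathcal J}W(J\cap K). \tag{5}
$$

Let $I$ attain the minimum in $\rho(D+t)$. Then $\overline W(K)\le|I|/k+\overline W(K\setminus I)$. Changing one observation of a branch $a\in K\setminus I$ changes the last term by at most $1/(kn_a)$. By McDiarmid's inequality [22], that term exceeds its mean by more than $\sigma_{K\setminus I}\sqrt{t/2}/k$ with probability at most $e^{-t}$.

Combining this with (4), and arguing in the same way for a single branch, we obtain a universal $C_0$ such that

$$
\mathbb P\big(\overline W(K)>C_0\rho(D+t)\big)\le e^{-t},\qquad
\mathbb P\Big(W(\{a\})>C_0\sqrt{(D+t)/n_a}\Big)\le e^{-t} \tag{6}
$$

for all $K$ and $a$. Now (5) proves part (a). ∎

### Proof of Theorem 1(b)

We perturb a reference model in a random direction, so that the optimal value rises while the perturbation remains hard to detect.

**Step 1: a testing lemma.** Let $B\subseteq[k]$. Let $\mathcal D^0_1,\dots,\mathcal D^0_k$ be finitely supported distributions with optimal value $A_0^*$, and suppose $\mathcal D_a^0=U$ for all $a\in B$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(U)$.

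Let $\theta$ be a random index with finitely many values, and let $\theta'$ be an independent copy. For each $\theta$, let $f_\theta\in\mathcal F$ attain $A_0^*$, and let $h_\theta$ satisfy $|h_\theta|\le1$ and $\mathbb E_Uh_\theta=0$. Replacing $\mathcal D^0_a$ by $(1+\varepsilon_ah_\theta)U$ for $a\in B$ makes $A(f_\theta)$ a polynomial in the $\varepsilon_a$. We need two properties, for some $\gamma\in(0,1]$ and $L>0$:

- **(P1)** For every $\theta$ and $a\in B$, the linear coefficient of $\varepsilon_a$ is at least $\gamma k$.
- **(P2)** $\mathbb E\exp(\lambda\langle h_\theta,h_{\theta'}\rangle)\le2$ for $0\le\lambda\le L$.

**Lemma 5.** *Assume (P1) and (P2), and let $u\in[0,1]^B$ satisfy $\sum_Bn_au_a^2\le L+t$. For every estimator $T$, some finitely supported distributions satisfy*

$$
\mathbb P(|T-A^*|\ge\delta)\ge e^{-t}/8,\qquad \delta=\tfrac14\gamma^2k\sum_{a\in B}u_a .
$$

**Proof.** Take $\varepsilon_a=\gamma u_a$. The only nonlinear terms of $A(f_\theta)$ are multiples of $\varepsilon_a\varepsilon_b$ with $a<b$, and their coefficients lie in $[-1,1]$. Also $\sum_{a<b}\varepsilon_a\varepsilon_b\le\frac12\gamma k\sum\varepsilon_a$. By (P1), every perturbed model therefore has

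$$A^*\ge A_0^*+\tfrac12\gamma k\sum_a\varepsilon_a=A_0^*+2\delta.$$

Let $P_0$ and $P_\theta$ be the laws of the sample in the reference and perturbed models, and let $\bar P=\mathbb E_\theta P_\theta$. Since $|\langle h_\theta,h_{\theta'}\rangle|\le1$, (P2) gives

$$
\mathbb E_{P_0}\Big(\frac{d\bar P}{dP_0}\Big)^2
=\mathbb E\prod_{a\in B}\big(1+\varepsilon_a^2\langle h_\theta,h_{\theta'}\rangle\big)^{n_a}
\le\mathbb E\exp\Big(\langle h_\theta,h_{\theta'}\rangle\sum_{a\in B}n_a\varepsilon_a^2\Big)\le2e^t .
$$

Let $E=\{T\ge A_0^*+\delta\}$. If $\bar P(E)\le1/2$, then under some $P_\theta$ the error is at least $\delta$ with probability at least $1/2$. Otherwise Cauchy–Schwarz gives $1/4\le2e^tP_0(E)$, and the reference model works. ∎

**Step 2: choosing the perturbed branches.** Given $x>0$, take $u$ from (3). Reversing the order of the branches and replacing $f$ by $-f$ preserves $A^*$ and $\widehat A^*$. We may therefore assume that the indices $a\le(k+1)/2$ carry at least half of $\sum u_a$. Consider the two choices

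$$
m=0,\quad B=\{a:a\le\lceil k/4\rceil\};\qquad\qquad
m=\lceil k/4\rceil,\quad B=\{a:m<a\le(k+1)/2\}.
$$

One of them satisfies the first inequality below, and both satisfy the second:

$$
\sum_{a\in B}u_a\ge\frac{k\rho(x)}8,\qquad c_a:=k+m+1-2a\ge\frac k4\quad(a\in B). \tag{7}
$$

In both choices, $a\le(k+1)/2$ on $B$.

In each construction below, $L$ depends only on $d,p,s$. We take $x=L+t$, and Lemma 5 gives

$$
\mathbb P\big(\operatorname{err}(T)\ge\gamma^2\rho(L+t)/16\big)\ge e^{-t}/8. \tag{8}
$$

By (1), it suffices to obtain (P1) and (P2) with $\gamma$ and $L/D$ bounded below by universal positive constants.

**Step 3: the reference model.** Independence of the basis gives points $x_0,\dots,x_d$ at which the evaluation matrix of $1,\phi_1,\dots,\phi_d$ is invertible. On the grid $\{x_0,\dots,x_d\}^p$, the space $\mathcal F$ thus consists, up to additive constants, of all sums of at most $s$ functions of single coordinates.

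In Steps 3–5 we assume only $ds\ge2$. Define

$$
(q,p',s',\Sigma)=
\begin{cases}
(\lfloor d/2\rfloor,\ p,\ s,\ \{x_1,\dots,x_{2\lfloor d/2\rfloor}\}),& d\ge2,\\
(1,\ p-1,\ s-1,\ \{x_0,x_1\}),& d=1.
\end{cases}
$$

Under $U$, let the first $p'$ coordinates be independent and uniform on $\Sigma$. If $d=1$, let the last coordinate equal $x_1$. Put $\mathcal D^0_a=U$ for $a>m$. For $a\le m$, define $\mathcal D^0_a$ as follows:

- If $d\ge2$, it is the point mass at $(x_0,\dots,x_0)$.
- If $d=1$, it is $U$ with the last coordinate changed to $x_0$.

Setting these $m$ branches apart gives the middle branches a first-order effect on the criterion.

**Lemma 6.** *Let $g$ be a sum of at most $s'$ functions, each depending on one of the first $p'$ coordinates. Let $h$ be a function of $g$ with $|h|\le1$ and $\mathbb E_Uh=0$. For independent $X,X'\sim U$, put*

$$\Gamma=\mathbb E\big[h(X)\operatorname{sgn}(g(X)-g(X'))\big].$$

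*Then some $f\in\mathcal F$ attains $A_0^*$ and, under perturbation by $h$, has linear coefficient $c_a\Gamma/2$ for every $a\in B$.*

**Proof.** Let $J\subseteq[p']$ contain the coordinates used by $g$. Add to $g$ a sufficiently small multiple of an additive function that is injective on $\Sigma^J$. The result $g_J$ is injective on $\Sigma^J$ and preserves all strict inequalities of $g$.

A function $f$ of $j$ of the uniform coordinates satisfies $\mathbb P(f(X)>f(X'))\le\frac12(1-(2q)^{-j})$, with equality when it is injective on $\Sigma^j$. This identifies a maximizer in each case.

- If $d\ge2$, take $|J|=s$ and extend $g_J$ by giving $x_0$ a large value. Pairs $a<b\le m$ always contribute $0$. Pairs $a\le m<b$ contribute $1$, and the other pairs attain the bound above.
- If $d=1$ and $m=0$, take $g_J$ with $|J|=\min\{s,p-1\}$.
- If $d=1$ and $m>0$, take $|J|=s-1$ and add a large multiple of $\mathbf 1\{v_p=x_0\}$ to $g_J$. This is optimal among scores that use coordinate $p$. The fraction of pairs with $a\le m<b$ is at least $3/8$, because $k/4\le m\le3k/4$. So this score has $A/\binom k2\ge\frac38+\frac58\cdot\frac14>\frac12$. Scores that ignore coordinate $p$ have $A/\binom k2\le\frac12$.

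For the chosen $f$, pairs involving a branch $a\le m$ are unaffected by the perturbation. On the event $g(X)=g(X')$ we have $h(X)=h(X')$, so exchanging $X$ and $X'$ shows that this event contributes zero to $\mathbb E[h(X)\operatorname{sgn}(f(X)-f(X'))]$. That expectation therefore equals $\Gamma$.

All level sets of $f$ in the support of $U$ have equal mass. Hence $\mathbb E[h(X)\mathbf 1\{f(X)=f(X')\}]=0$. It follows that a pair $m<a<b$ has linear part $(\varepsilon_a-\varepsilon_b)\Gamma/2$, where $\varepsilon_a=0$ outside $B$. Summing over the pairs proves the lemma. ∎

By (7), a lower bound $\Gamma\ge\Gamma_0>0$ gives (P1) with $\gamma=\Gamma_0/8$.

**Step 4: random signs.** Identify $\Sigma$ with $[q]\times\{\pm1\}$. Given a block of $\ell$ coordinates in $[p']$, choose a coordinate $j$ in it and a vector $\sigma\in\{\pm1\}^q$, uniformly and independently. Define $Y(v)=\sigma_iz$ when $v_j=(i,z)$. For each choice, $Y$ is a fair sign under $U$.

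Let $\widetilde Y$ come from an independent choice, and put $\zeta=\langle Y,\widetilde Y\rangle$. With probability $1-1/\ell$ the coordinates differ, and $\zeta=0$. Otherwise $\zeta$ is an average of $q$ independent signs. For real $\lambda$, therefore,

$$
\mathbb Ee^{\lambda\zeta}\le\min\Big\{e^{\lambda^2/(2q)},\ 1+\frac{\cosh\lambda-1}{\ell}\Big\}. \tag{9}
$$

Put $\eta=\log(e\ell)\ge1$. If $|\lambda|\le\eta$, then $\cosh\lambda-1\le\lambda^2e^\eta/(2\eta^2)$, so $\mathbb Ee^{\lambda\zeta}\le e^{2\lambda^2/\eta}$. If $|\lambda|>\eta$, the same bound follows from $|\zeta|\le1$. Consequently

$$
\mathbb Ee^{\lambda\zeta}\le e^{4\lambda^2/\kappa},\qquad \kappa=q+\log(e\ell). \tag{10}
$$

For $\ell=\lfloor p'/s'\rfloor$ there are $s'$ disjoint blocks. In this case $q\ge d/3$ and $\ell\ge\max\{1,p/(2s)\}$, so

$$\kappa\ge D/(3s). \tag{11}$$

We also need a bound for products. Let $\xi_1,\xi_2,\xi_3$ be independent, with $|\xi_3|\le1$ and $\mathbb Ee^{\lambda\xi_i}\le e^{4\lambda^2/K}$ for $i=1,2$ and all real $\lambda$. Let $G$ be an independent standard normal variable. For $0\le\lambda\le K/10$,

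$$
\mathbb Ee^{\lambda\xi_1\xi_2\xi_3}
\le\mathbb Ee^{4\lambda^2\xi_2^2/K}
=\mathbb Ee^{\sqrt{8/K}\,\lambda\xi_2G}
\le\mathbb Ee^{32\lambda^2G^2/K^2}
=\Big(1-\frac{64\lambda^2}{K^2}\Big)^{-1/2}\le2. \tag{12}
$$

**Step 5: three constructions.** In each construction the blocks are fixed and disjoint. The index $\theta$ lists the choices $(j,\sigma)$, made independently in the different blocks.

*Construction A: many coordinates.* Let $r=\lfloor s'/3\rfloor\ge1$, and use $3r$ blocks of length $\lfloor p'/s'\rfloor$. Split their signs into three groups of size $r$. Let $Z_1,Z_2,Z_3$ be the group sums divided by $\sqrt r$, and set

$$
g=Z_1+\sqrt2Z_2+\sqrt3Z_3,\qquad h=-\sin Z_1\sin Z_2\sin Z_3 .
$$

Since $1,\sqrt2,\sqrt3$ are rationally independent, $g$ determines $h$. Clearly $|h|\le1$ and $\mathbb E_Uh=0$.

The number $\Gamma$ depends only on $r$. Its integrand is a bounded, almost everywhere continuous function of six normalized sums. By the central limit theorem, as $r\to\infty$ it tends to

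$$
\Gamma_\infty=-\mathbb E\Big[\prod_{i=1}^3\sin G_i\cdot\operatorname{sgn}\Big(\sum_{i=1}^3\sqrt i\,G_i-\sqrt6\,G_0\Big)\Big],
$$

where the $G_i$ are independent standard normal variables. We use the identities

$$
\mathbb E\operatorname{sgn}(y-\sqrt6G)=\frac2\pi\int_0^\infty e^{-3\omega^2}\frac{\sin\omega y}{\omega}\,d\omega,
\qquad
\mathbb E[e^{\mathrm iyG}\sin G]=\mathrm i\,e^{-(1+y^2)/2}\sinh y .
$$

They give

$$
\Gamma_\infty=\frac{2e^{-3/2}}\pi\int_0^\infty e^{-6\omega^2}\sinh(\omega)\sinh(\sqrt2\omega)\sinh(\sqrt3\omega)\,\frac{d\omega}\omega>0 .
$$

Fix a universal integer $r_0$ such that $\Gamma\ge\Gamma_\infty/2$ for $r\ge r_0$. Then (P1) holds whenever $s'\ge3r_0$.

For (P2), write $\langle h_\theta,h_{\theta'}\rangle=\xi_1\xi_2\xi_3$, where $\xi_i$ is the inner product of the two versions of $\sin Z_i$. These factors are independent and lie in $[-1,1]$. Let $\zeta_1,\dots,\zeta_r$ be the inner products of the signs in one group, and put $\alpha=r^{-1/2}$. From $2\sin y\sin y'=\cos(y-y')-\cos(y+y')$ and independence of the blocks under $U$,

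$$
\xi_i=\frac12\prod_{j=1}^r(\cos^2\alpha+\zeta_j\sin^2\alpha)-\frac12\prod_{j=1}^r(\cos^2\alpha-\zeta_j\sin^2\alpha).
$$

This polynomial vanishes at the origin and is affine in each variable. On $[-1,1]^r$ its partial derivatives are bounded in absolute value by $\sin^2\alpha\le1/r$. Telescoping gives

$$\xi_i=\sum_{j=1}^r\zeta_j\,b_j(\zeta_1,\dots,\zeta_{j-1}),\qquad |b_j|\le1/r.$$

Applying (10) conditionally $r$ times yields $\mathbb Ee^{\lambda\xi_i}\le e^{4\lambda^2/(r\kappa)}$. By (12), (P2) holds with $L=r\kappa/10$. Since $r\ge s/12$, (11) gives $L\ge D/360$.

*Construction B: two coordinates.* Let $d\ge4$ and $s\ge2$, so that $q\ge2$ and $s'=s$. Use two blocks of length $\lfloor p'/s'\rfloor$, with signs $Y_1,Y_2$. When the chosen coordinate of the second block equals $(i,z)$, set $\chi=0$ if $Y_2=1$, and $\chi=i$ if $Y_2=-1$. Put

$$g=Y_1+3\chi,\qquad h=Y_1Y_2 .$$

Then $g$ determines $Y_1$ and $\chi$, and hence $h$. On the event $\chi(X)\ne\chi(X')$, the comparison of the scores does not depend on $Y_1$, so this event contributes zero to $\Gamma$. On its complement, the sign equals $(Y_1(X)-Y_1(X'))/2$. Thus

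$$
\Gamma=\frac12\mathbb E\big[Y_2(X)\mathbf 1\{\chi(X)=\chi(X')\}\big]=\frac12\Big(\frac14-\frac1{4q}\Big)\ge\frac1{16}.
$$

Here $\langle h_\theta,h_{\theta'}\rangle=\zeta_1\zeta_2$. By (10)–(12) with $\xi_3=1$, (P2) holds with $L=\kappa/10\ge D/(30s)$.

*Construction C: one coordinate.* Use one block of length $p'$, and put $g=h=Y$. Then $\Gamma=1/2$. By (9), (P2) holds with $L=\log(2p')\ge\frac13\log(ep)$.

Now let $s\ge2$. If $s'\ge3r_0$, use Construction A. Otherwise $s\le3r_0$. In that case use Construction B if $d\ge4$. If $d\le3$, then $D\le12r_0\log(ep)$, and we use Construction C. In every case $\gamma$ and $L/D$ have universal positive lower bounds, so (8) proves part (b). ∎

### Proof of Theorem 1(c)

Here $D=d+\log(ep)$. We first obtain (8) with $L\ge\frac13\log(ep)$. For $d\ge2$, Construction C does this.

For $d=1$, give every branch the distribution $U$ whose coordinates independently equal $x_1$ with probability $1/4$ and $x_0$ otherwise. Every score in $\mathcal F$ that is nonconstant on this grid is optimal. For $\theta$ uniform on $[p]$, take $f_\theta=\mathbf 1\{v_\theta=x_1\}$ on the grid, up to a constant, and $h_\theta=\mathbf 1\{v_\theta=x_1\}-\frac14$. For $a\le(k+1)/2$, the linear coefficient of $\varepsilon_a$ is

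$$
\frac3{16}\Big(\frac34(k-a)-\frac14(a-1)\Big)\ge\frac{3k}{128}.
$$

Also $\langle h_\theta,h_{\theta'}\rangle=\frac3{16}\mathbf 1\{\theta=\theta'\}$, so (P2) holds with $L=\log(1+p)\ge\frac13\log(ep)$.

This proves (c) when $d\le\log(ep)+t$. In the remaining case, $d\ge2$ and $D+t\le2d\le6q$. Take $u,m,B$ from Step 2 with $x=q$, and sample from the reference model of Step 3. We bound the bias of $\widehat A^*$ from below.

Index the observations of the branches $a>m$ by $\nu$, and write their first coordinates as $(i_\nu,z_\nu)$. For $\nu$ in branch $a$, put $w_\nu=c_a/n_a$ and $u_\nu=u_a\mathbf 1\{a\in B\}$. Define

$$V_i=\sum_\nu w_\nu z_\nu\mathbf 1\{i_\nu=i\},$$

and choose $\sigma_i\in\{\pm1\}$ with $\sigma_iV_i=|V_i|$. Consider the two scores $f_\pm(i,z)=q\sigma_iz\pm i$ of the first coordinate, each with a large value at $x_0$. Put $y_\nu=\sigma_{i_\nu}z_\nu$. Averaged over these two scores, the indicator that $\nu$ is ranked strictly above $\mu$ equals

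$$
\frac12+\frac{y_\nu-y_\mu}4-\frac12\mathbf 1\{(i_\nu,z_\nu)=(i_\mu,z_\mu)\}.
$$

Sum this with the weights $1/(n_an_b)$ and take expectations. We have $\sum_\nu w_\nu y_\nu=\sum_i|V_i|$ and $A^*=m(k-m)+\binom{k-m}2(\frac12-\frac1{4q})$. Therefore

$$\mathbb E\widehat A^*-A^*\ge\frac q4\,\mathbb E|V_1|.$$

By independence,

$$
\mathbb E|V_1|\ge\mathbb E\Big[V_1\sin\Big(\sum_\nu u_\nu z_\nu\mathbf 1\{i_\nu=1\}\Big)\Big]
=\sum_\nu\frac{w_\nu\sin u_\nu}{q}\prod_{\mu\ne\nu}\Big(1-\frac{1-\cos u_\mu}q\Big).
$$

Each product is at least $1-\sum_\mu u_\mu^2/(2q)\ge1/2$, and $\sin u_\nu\ge u_\nu/2$. By (7),

$$\mathbb E|V_1|\ge\frac1{4q}\sum_{a\in B}c_au_a\ge\frac{k^2\rho(q)}{128q}.$$

Hence $\mathbb E\operatorname{err}(\widehat A^*)\ge\rho(q)/256$.

Integrating part (a) and using (1) gives $\mathbb E\operatorname{err}(\widehat A^*)^2=O(\rho(D)^2)=O(\rho(q)^2)$. By the Paley–Zygmund inequality, $\operatorname{err}(\widehat A^*)\ge\rho(q)/512$ with probability bounded below by a universal positive constant. Since $\rho(q)\ge\rho(D+t)/\sqrt6$, part (c) follows. ∎

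### Proof of Theorem 2

Clearly (ii) implies (iii), and (iii) implies (iv). By (2), condition (i) is equivalent to $\rho(D)\to0$. Theorem 1 with $t=0$ then shows that (iii) implies (i), and that (iv) implies (i) when $s\ge2$.

It remains to prove that (i) implies (ii). Fix $\varepsilon\in(0,1)$ and $R\ge1$. At each stage put

$$j=\lceil D\rceil,\qquad t=\varepsilon^2k+Rj,\qquad N=\lceil2t/\varepsilon^2\rceil .$$

By (1) and (i), there is an $M$, independent of the distributions, such that at all stages $\tau\ge M$,

$$
\rho(j+t)\le\sqrt{2(R+1)}\,\rho(D)+\varepsilon\le2\varepsilon. \tag{13}
$$

Group these stages by the pair $(k,j)$. Only finitely many triples $(d,p,s)$ occur in one group, and their hypothesis spaces are nested. Within the group, define $W$ and $\overline W$ using the largest of these spaces. Its effective dimension is at most $j$.

First consider large branches. For each $a\le k$ and each sample size $n\ge N$, apply the second bound in (6) with confidence parameter $n\varepsilon^2/2\ge j$. We get $W(\{a\})\le C_0\varepsilon$ for all these $a$ and $n$, outside an event of probability at most

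$$k\sum_{n\ge N}e^{-n\varepsilon^2/2}\le4k\varepsilon^{-2}e^{-t}.$$

Next let $K=\{a:n_a<N\}$. The vector $(\min\{n_a,N\})_{a\le k}$ is nondecreasing along the group, so it takes at most $kN$ values. The random variable $\overline W(K)$ depends on the stage only through this vector. For each value, apply (6) and (13) at one stage where that value occurs. Outside an event of probability at most $kNe^{-t}$, we get $\overline W(K)\le2C_0\varepsilon$ throughout the group.

Since $\overline W([k])\le\overline W(K)+\max_{a\notin K}W(\{a\})$, inequality (5) gives $\Delta\le12C_0\varepsilon$ outside these two events. Their total probability is at most $7\varepsilon^{-2}kte^{-t}\le7\varepsilon^{-2}ke^{-t/2}$. Summing over the groups,

$$
\sup_{(\mathcal D_a)}\mathbb P\Big(\sup_{\tau\ge M}\Delta_\tau>12C_0\varepsilon\Big)
\le\frac7{\varepsilon^2}\sum_{k\ge2}ke^{-\varepsilon^2k/2}\sum_{j\ge1}e^{-Rj/2}.
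$$

The right side tends to zero as $R\to\infty$, which proves (ii). ∎

### Proof of Proposition 3

Here $D=d+1$ and $H(D)\ge1/2$, so (iii) fails by Theorem 2.

For (iv) we use a theorem of Valiant and Valiant [10]. For each fixed $\eta>0$, the $\ell_1$ distance between two unknown distributions on $M$ points can be estimated within $\eta$ from $O_\eta(M/\log M)$ observations of each. The failure probability tends to zero as $M\to\infty$, uniformly over the distributions.

The basis divides $\mathbb R$ into $d+1$ cells. Let $x_i$ and $y_i$ now denote their masses under $\mathcal D_1$ and $\mathcal D_2$. An optimal score orders the cells without ties by decreasing $x_i/y_i$, since each pair of cells then contributes $\max\{x_iy_j,x_jy_i\}$. By linear programming duality, the corresponding piecewise linear ROC curve is

$$
\operatorname{ROC}(\alpha)=\max\Big\{\sum_iz_ix_i:\ 0\le z_i\le1,\ \sum_iz_iy_i\le\alpha\Big\}
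=\min_{\lambda\ge0}\{\lambda\alpha+F(\lambda)\},
$$

where $F(\lambda)=\sum_i(x_i-\lambda y_i)_+$. Computing the area under this curve gives

$$A^*=\int_0^1\operatorname{ROC}(\alpha)\,d\alpha-\frac12\sum_ix_iy_i .$$

The last sum is estimated, with variance at most $1/d$, by the fraction of indices $i$ for which $v_i^1$ and $v_i^2$ lie in the same cell.

For fixed $\lambda$, add two new points $*$ and $**$, and consider the distributions

$$P=\frac{x+\lambda\delta_*}{1+\lambda},\qquad Q=\frac{\lambda y+\delta_{**}}{1+\lambda}.$$

We can simulate $d$ observations of each from the sample. Moreover,

$$\|P-Q\|_1=1+\frac{\|x-\lambda y\|_1}{1+\lambda},\qquad 2F(\lambda)=\|x-\lambda y\|_1+1-\lambda.$$

The cited theorem therefore gives a uniformly consistent estimator of $F(\lambda)$.

Fix $\varepsilon>0$ with $1/\varepsilon$ an integer. Since $F\ge0$ and $F(0)=1$, a minimizing $\lambda$ is at most $1/\varepsilon$ whenever $\alpha\ge\varepsilon$. The function $\lambda\mapsto\lambda\alpha+F(\lambda)$ is 1-Lipschitz. Estimates of $F$ within $\varepsilon$ on the finite grid $\{0,\varepsilon,\dots,1/\varepsilon\}$ thus determine $\operatorname{ROC}(\alpha)$ within $2\varepsilon$ for $\alpha\ge\varepsilon$, and its integral within $3\varepsilon$.

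Letting $\varepsilon\to0$ sufficiently slowly gives a uniformly consistent estimator of $A^*$. Clipping it to $[0,1]$ and averaging over the simulation removes the auxiliary randomness. ∎

The results have three limitations.

- The constants are universal but not optimized.
- The lower bounds are worst-case. A particular fixed distribution may allow faster convergence.
- The theorems concern the exact empirical optimum, and do not address its computation or smooth surrogate losses.

## Examples

We report no numerical experiments. The following cases illustrate the rate for an independent basis.

**A fixed number of branches.** With $n_{\min}=\min_an_a$,

$$k^{-1}\min\{1,\sqrt{D/n_{\min}}\}\le\rho(D)\le\min\{1,\sqrt{D/n_{\min}}\}.$$

For $s\ge2$ and small $\varepsilon$, every estimator needs $n_{\min}$ of order at least $D/\varepsilon^2$ to reach worst-case expected error $\varepsilon$, however large the other branches are.

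**Equal branches.** If all $n_a=n$, then $\rho(D)=\min\{1,\sqrt{D/(kn)}\}$. A single observation per branch gives almost sure convergence when $D=o(k)$.

**One rare branch.** Let $n_1=1$, let $n_a=k^2$ for $a\ge2$, and let $D$ be of order $k^2$. Then $\rho(D)$ has order $k^{-1/2}$. None of the two-sample bounds $\sqrt{D/\min\{n_a,n_b\}}$ tends to zero, and neither does $k^{-1}\sqrt{D\sum_a1/n_a}$. Thus both the pooling of branches and the minimum over $I$ in $\rho$ are needed.

## Conclusion

For linear combinations of an independent basis, the worst-case normalized error of the empirical optimal AUC has order $\rho(D)$. With at least two active coordinates, no estimator improves this order. For nested samples and spaces, convergence holds almost surely and uniformly over distributions exactly when $\rho(D)\to0$.

We leave three problems open.

- Determine the minimax rate over all estimators for $s=1$, as a function of the basis.
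- Find the best constants in Theorem 1.
- Find the sharp rate when the pairs of branches carry arbitrary weights.
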